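# Two-sided error estimates for Brownian Monte Carlo integration on compact Lie groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Haar integral of a function on a compact connected Lie group can be evaluated by a time average along a Brownian process satisfying Hörmander's condition. Said and Manton bounded the probability of error from above, for smooth functions. This paper determines every moment of order at least two of the error, from the worst starting point, for all bounded measurable functions and all times. The upper and lower estimates agree up to constants depending only on the process. They consist of a large deviations term and a correction given by the bias and variance of a shorter run. With this correction, large deviations hold uniformly over all integrands, with leading constant arbitrarily close to one: the upper bound at all times, and the lower bound at times $T\ge1$. The optimal constant in the Gaussian bound of Said and Manton is also obtained. The results extend to compact Riemannian manifolds.

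*Keywords:* Monte Carlo; Compact Lie group; Brownian process; Large deviations; Feynman–Kac semigroup

2020 Mathematics Subject Classification: Primary 60F10; Secondary 60J60, 65C05

## 1. Introduction

### 1.1. Asymptotic and finite time error bounds

Let $G$ be a compact connected Lie group with Haar probability $\mu$, and let $W$ be a Brownian process in $G$ whose generator $\mathcal D$ satisfies Hörmander's condition. The subject of this paper is the error made when $\bar f=\int f\,d\mu$ is replaced by $\hat f_T=T^{-1}\int_0^Tf(W_s)\,ds$.

For smooth $f$, let $h$ be the mean zero solution of $\mathcal Dh=f-\bar f$, and put $K=\|\nabla h\|_\infty^2$. Said and Manton [1, Propositions 5 and 9] proved that, from any starting point $g$,

$$\mathbb P_g\big(|\hat f_T-\bar f|>\epsilon\big)\le2\exp\big(-\epsilon^2T/8K\big),\qquad T\ge4\|h\|_\infty/\epsilon.\tag{1}$$

They raised the question of the optimal $K$. They also observed that (1) misses the rate given by large deviations theory [2], while that theory says nothing at a finite time. The corresponding almost sure question has a classical answer, the law of the iterated logarithm [3], and is not pursued here.

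Several improvements of (1) are available. Wu [4] obtained the exact large deviations exponent at every time, with the $L^2$ norm of the initial density as a prefactor. Gaussian and Bernstein inequalities for stationary or absolutely continuous initial laws are developed in [5–9]. For a deterministic start this prefactor is infinite, and the beginning of the path has to be estimated separately. Martingale methods [10, 11] allow such a start, through uniform bounds on potentials or gradients. All of these are upper bounds. Precise asymptotics [12] also give lower bounds, for a fixed function as $T\to\infty$.

The aim here is a matching pair of bounds, valid for each function and each time. Let $R$ be the inverse of the large deviations rate, defined in (4) below. Let

$$\beta(t)=\sup_g|\mathbb E_g\hat f_t-\bar f|,\qquad v(t)=\sup_g\operatorname{Var}_g\hat f_t .$$

For a time $T>0$ and a level $x\ge2$, put

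$$\mathsf R=R(x/T),\qquad \mathsf S=\frac{\beta(T/x)}{x}+\sqrt{\frac{v(T/x)}{x}}.\tag{2}$$

Proposition 4 shows that, for every bounded Borel function $f$,

$$c\,(\mathsf R+\mathsf S)\le\sup_g\big(\mathbb E_g|\hat f_T-\bar f|^x\big)^{1/x}\le C\,(\mathsf R+\mathsf S).\tag{3}$$

Propositions 5 and 6 identify the constant in front of $\mathsf R$ for probabilities of error. For $0<\delta<1$,

$$\sup_g\mathbb P_g\big(|\hat f_T-\bar f|>(1+\delta)\mathsf R+C_\delta\mathsf S\big)\le e^{-x},$$

$$\sup_g\mathbb P_g\big(|\hat f_T-\bar f|\ge(1-\delta)\mathsf R-C_\delta\mathsf S\big)\ge e^{-(1+\delta)x}\qquad\text{if }T\ge1 .$$

None of the constants depends on $f$, $T$ or $x$. Proposition 7 gives the optimal replacement for $K$, and shows that it is comparable to the worst normalised mean square error. Section 6 shows that every term in (3) is needed.

Estimate (3) is in the spirit of Latała's moment formula for independent sums [13]. Its closest analytic antecedent is due to Frazier, Nazarov and Verbitsky [14], who bound the Feynman–Kac functional of a subcritical *nonnegative* potential in terms of its mean. The main step below, Proposition 3, treats potentials of either sign, where the variance enters as well.

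Some of the tools are borrowed. Writing a potential as a divergence plus a remainder follows Maz'ya and Verbitsky [15]. Weighted semigroup estimates go back to Simon and Davies [16, 17], perturbed transfer operators to Nagaev [18], and the iteration in Paragraph 4.1 is a version of Khasminskii's argument [19].

### 1.2. Brownian processes and their heat kernels

Throughout, $\mathcal D=\frac12\sum_{i=1}^qX_i^2$, where the left invariant fields $X_i$ generate the Lie algebra of $G$. This is condition (E2) of [1], with the covariance matrix absorbed into the fields. Write $\nabla=(X_1,\dots,X_q)$ and $\mathcal E(\phi)=\frac12\int|\nabla\phi|^2$. Integrals over $G$ are with respect to $\mu$. The semigroup is $P_s$, and its symmetric kernel is $p_s$. The letters $c,C$ denote positive constants which depend only on $(G,\mathcal D)$, unless further dependence is indicated.

Let $f$ be real, bounded and Borel. Define $R=\max(R_+,R_-)$, where

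$$R_\pm(u)=\sup\Big\{\pm\int(f-\bar f)\phi^2:\ \|\phi\|_2=1,\ \mathcal E(\phi)\le u\Big\}.\tag{4}$$

From now on $\bar f=0$, and the trivial case where $f=0$ almost everywhere is excluded. Put $A_s=\int_0^sf(W_u)\,du$ and $h_s=\int_0^sP_uf\,du$. To a time $t>0$ attach the numbers

$$N=tR(1/t)>0,\qquad b=t\beta(t)=\|h_t\|_\infty,\qquad V=t^2v(t).$$

When $t=T/x$, these satisfy $T\mathsf R=xN$ and $T\mathsf S=b+\sqrt{xV}$.

The map $\phi^2\mapsto\mathcal E(|\phi|)$ is convex. Hence $R_\pm$ are concave, nondecreasing and zero at the origin. A supergradient $\gamma$ of $R_+$ at $1/t$ therefore lies in $[0,N]$, and

$$\int f\phi^2\le(N-\gamma)/t+\gamma\,\mathcal E(\phi)\qquad\text{when }\|\phi\|_2=1.\tag{5}$$

Applying this to $f$ and $-f$ gives, for all $\phi$,

$$\Big|\int f|\phi|^2\Big|\le N\big(\mathcal E(\phi)+t^{-1}\|\phi\|_2^2\big).\tag{6}$$

For a bounded complex function $U$, the semigroup generated by $\mathcal D+U$ is

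$$Q^U_sw(y)=\mathbb E_y\Big[e^{\int_0^sU(W_u)du}\,w(W_s)\Big].$$

For real $U$, the largest eigenvalue of $\mathcal D+U$ is $\Lambda(U)=\sup_{\|\phi\|_2=1}\{\int U\phi^2-\mathcal E(\phi)\}$. It has a continuous nonnegative eigenfunction. Starting at a maximum of this eigenfunction shows that

$$1\le e^{s\Lambda(\theta f)}\le\sup_g\mathbb E_ge^{\theta A_s}\qquad(\theta\in\mathbb R).\tag{7}$$

Let $\rho$ be the Carnot–Carathéodory distance, and $\mu_y(s)$ the measure of the ball with centre $y$ and radius $\sqrt s$. The following known estimates hold for all $s>0$.

**(H1)** There is $m\ge0$ with $\mu_y(\lambda s)\le C\lambda^m\mu_y(s)$ for all $\lambda\ge1$.

**(H2)** With $\rho=\rho(y,z)$, and the gradient in either variable,

$$p_s(y,z)\ge\frac{c\,e^{-C\rho^2/s}}{\mu_y(s)},\qquad\big(p_s+\sqrt s\,|\nabla p_s|+s|\partial_sp_s|\big)(y,z)\le\frac{Ce^{-c\rho^2/s}}{\mu_y(s)}.$$

For $s\le1$, see [20] and [21, Chapters V and VIII]. For $s\ge1$ they follow from compactness and the spectral gap. In particular, there is a constant $a\ge2$ such that

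$$p_s+\sqrt s\,|\nabla p_s|+s|\partial_sp_s|\le Cp_{as}.\tag{8}$$

## 2. Weighted estimates

The process will be observed on many time scales, each with its own norm. Fix the starting point $g$. For $r>0$, define a probability density and a norm by

$$\pi_r=2r^2\int_r^\infty p_s(g,\cdot)\,\frac{ds}{s^3},\qquad\|w\|_{[r]}^2=\int|w|^2\pi_r .$$

Proposition 1 collects the properties of these weights. Proposition 2 shows that centred functions contract on passing to a much smaller scale.

**Proposition 1.** *For $r>0$ and $L\ge1$,*

$$p_s(g,\cdot)+\sqrt s\,|\nabla p_s(g,\cdot)|\le C(r/s)^m\pi_r\qquad(0<s\le(a+1)r),\tag{9}$$

$$P_s\pi_r+\sqrt r\,|\nabla P_s\pi_r|\le C\pi_r\qquad(0\le s\le r),\tag{10}$$

$$p_u(g,y)\,p_s(y,z)\le C_L\,\pi_r(y)\pi_r(z)\qquad(r/L\le u,s\le r).\tag{11}$$

*Moreover, for a subprobability mixture $\pi'$ of the densities $p_u(g,\cdot)$, $r/L\le u\le r$,*

$$\pi_{r/L}=L^{-2}\pi_r+\pi'\le CL^m\pi_r.\tag{12}$$

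*Proof.* Given $c'>0$, keep only $s\in[\lambda r,2\lambda r]$ in the definition of $\pi_r$, with $\lambda$ large. Then (H1) and (H2) give

$$\mu_g(r)^{-1}e^{-c'\rho(g,\cdot)^2/r}\le C_{c'}\pi_r .$$

Together with the upper bound in (H2), this proves (9). It also proves (11), because $\rho(g,z)^2\le2\rho(g,y)^2+2\rho(y,z)^2$ and $\mu_g(r)\le C(1+\rho(g,y)^2/r)^m\mu_y(r)$.

For (10), write $P_s\pi_r=2r^2\int_r^\infty p_{s+u}(g,\cdot)u^{-3}du$, apply (8), and take $a(s+u)$ as the new variable. For (12), split the integral defining $\pi_{r/L}$ at $r$ and use (9). ∎

For $z$ in the domain of $\mathcal D$, integration by parts and (10) give

$$\Re\int\bar z\,(\mathcal Dz)\,\pi_r=-\mathcal E(z\sqrt{\pi_r})+\tfrac12\int|z|^2|\nabla\sqrt{\pi_r}|^2\le-\mathcal E(z\sqrt{\pi_r})+\frac Cr\|z\|_{[r]}^2.\tag{13}$$

By Gronwall's lemma,

$$\|Q_s^Uw\|_{[r]}\le Ce^{s\Lambda(\Re U)}\|w\|_{[r]}\qquad(0\le s\le r).\tag{14}$$

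Taking $r=T$, and using (9) and (12), it follows for $0<t\le T$ and real $\theta$ that

$$c\,\mathbb E_ge^{\theta(A_T-A_t)}\le\|Q^{\theta f}_{T-t}1\|_{[t]}\le C(T/t)^me^{T\Lambda(\theta f)}.\tag{15}$$

**Proposition 2.** *Let $L\ge2$, and let $w$ be bounded with $P_rw(g)=0$. Then*

$$\|P_{r-r/L}w\|_{[r/L]}\le CL^{-1/2}\|w\|_{[r]}.\tag{16}$$

*Proof.* Assume $\|w\|_{[r]}=1$. Put $s=r-r/L$ and $\varphi=P_sw$. By (8),

$$r|\nabla\varphi|^2+r^2|\mathcal D\varphi|^2\le CP_{as}|w|^2.$$

By (9), $P_{u+as}|w|^2(g)\le C$ for $0\le u\le r$. Itô's formula therefore yields

$$\mathbb E_g|\varphi(W_u)-\varphi(g)|^2\le Cu/r\qquad(0\le u\le r).$$

Since $\mathbb E_g\varphi(W_{r/L})=0$, this gives $|\varphi(g)|^2\le C/L$. Hence $P_u|\varphi|^2(g)\le Cu/r$ for $r/L\le u\le r$. In the integral

$$\|\varphi\|^2_{[r/L]}=2(r/L)^2\int_{r/L}^\infty P_u|\varphi|^2(g)\,u^{-3}du,$$

the range $u\le r$ thus contributes at most $C/L$. For $u>r$, use $P_u|\varphi|^2\le P_{u+s}|w|^2$ and $u^{-3}\le8(u+s)^{-3}$. This range contributes at most $8L^{-2}$. ∎

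## 3. The beginning of the path

Inequality (15) controls the path after time $t$. This section deals with $[0,t]$. Simply iterating (15) would lose a constant factor on each of infinitely many scales. Proposition 3 shows that the total loss is governed by the variance.

For $\kappa\ge1$, call $\theta\in\mathbb C$ *$\kappa$-admissible* if

$$|\theta|N\le\kappa\qquad\text{and}\qquad t\Lambda\big((1+1/\kappa)(\Re\theta)f\big)\le\kappa .$$

By (6), every $\theta$ with $|\theta|\le1/(2N)$ is $1$-admissible.

**Proposition 3.** *Let $t>0$ and $g\in G$. For real $\theta$ with $|\theta|\le c/N$,*

$$\Big|\log\mathbb E_ge^{\theta(A_t-\mathbb E_gA_t)}-\tfrac12\theta^2\operatorname{Var}_gA_t\Big|\le\tfrac14(1+\theta^2V).\tag{17}$$

*For real $\kappa$-admissible $\theta$ and bounded $w\ge0$,*

$$\mathbb E_g\big[e^{\theta A_t}w(W_t)\big]\le C_\kappa\exp\big(|\theta|b+C_\kappa\theta^2V\big)\|w\|_{[t]}.\tag{18}$$

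*Proof.* **Step 1: distributing the variance over scales.** Apply the polarised form of (6) to $\sqrt{\pi_t}$ and $p_{t/4}(g,\cdot)/\sqrt{\pi_t}$. By (9) and (10), both functions satisfy $\mathcal E(\phi)+t^{-1}\|\phi\|_2^2\le C/t$. Thus $|P_{t/4}f(g)|\le CN/t$. As $g$ is arbitrary, (8) gives

$$|P_sf|+\sqrt t\,|\nabla P_sf|\le CN/t\qquad(s\ge t/2).\tag{19}$$

Put $F=f-P_tf=-\mathcal Dh_t$ and $\tilde A_s=\int_0^sF(W_u)\,du$. Then $|A_t-\tilde A_t|\le CN$.

Itô's formula for the martingale $A_s+h_{t-s}(W_s)$ gives

$$\operatorname{Var}_yA_t=\int_0^tP_s|\nabla h_{t-s}|^2(y)\,ds.$$

For nonsmooth $f$, apply it to $P_\epsilon f$ and let $\epsilon\to0$; the gradients converge uniformly by (8). By (19), $|\nabla h_t-\nabla h_{t-s}|\le CN/\sqrt t$ for $s\le t/2$. So $\Gamma=|\nabla h_t|^2$ satisfies $\int_0^{t/2}P_s\Gamma\,ds\le2V+CN^2$ everywhere. By the semigroup property, this bound holds on every time interval of length $t/2$.

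For $L\ge2$, to be chosen, set $r_k=tL^{-k}$ and $\sigma_k^2=r_k\int\Gamma\pi_{r_k}$. Since $\sum_{k:r_k\le s}r_k^3\le2\min(s,t)^3$,

$$\Sigma:=\sum_{k\ge0}\sigma_k^2\le4\int_0^\infty\min(1,t^3/s^3)\,P_s\Gamma(g)\,ds\le C(V+N^2).\tag{20}$$

**Step 2: estimates on one scale.** Let $\theta\in\mathbb C$ be $\kappa$-admissible. Constants may now depend on $\kappa$. Fix $k$, and abbreviate

$$r=r_k,\quad s=r_k-r_{k+1},\quad\sigma=\sigma_k,\quad Q_u=Q_u^{\theta F},\quad J_k=Q_s-P_s .$$

Write $e(z)=\mathcal E(z\sqrt{\pi_r})+r^{-1}\|z\|_{[r]}^2$. If $|\omega|+\sqrt r\,|\nabla\omega|\le B\pi_r$, then the Cauchy–Schwarz inequality gives

$$\Big|\int Fz\omega\Big|=\tfrac12\Big|\int\nabla h_t\cdot\nabla(z\omega)\Big|\le CB\sigma\sqrt{e(z)/r}.\tag{21}$$

Admissibility and (19) give $\Lambda((1+1/\kappa)(\Re\theta)F)\le C/t$. Hence (13) shows that $z=Q_uw$ satisfies

$$\tfrac12\partial_u\|z\|^2_{[r]}\le-(\kappa+1)^{-1}e(z)+Cr^{-1}\|z\|_{[r]}^2 .$$

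The function $z=Q_u1-1$ starts from zero and solves the same equation with source $\theta F$. By (21) with $\omega=\pi_r$, the source adds at most $e(z)/(2\kappa+2)+C|\theta|^2\sigma^2/r$ to the right hand side. Gronwall's lemma now gives

$$\sup_{u\le r}\|z\|_{[r]}^2+\int_0^re(z)\,du\le\begin{cases}C\|w\|_{[r]}^2&\text{for }z=Q_uw,\\ C|\theta|^2\sigma^2&\text{for }z=Q_u1-1.\end{cases}\tag{22}$$

These constants do not depend on $L$.

Let $\omega$ be either $p_{r/L}(g,\cdot)$ or $\pi_r$. Duhamel's formula reads

$$\int\omega\,J_kw=\theta\int_0^s\!\int(P_{s-u}\omega)\,F\,Q_uw\;du .$$

By (9) and (10), inequality (21) applies to $P_{s-u}\omega$ with $B=C_L$. Combining it with (22),

$$\Big|\int\omega J_kw\Big|\le C_L|\theta|\sigma\|w\|_{[r]},\qquad\Big|\int\omega J_k1-\theta\,\mathbb E_\omega\tilde A_s\Big|\le C_L|\theta|^2\sigma^2,\tag{23}$$

where $\mathbb E_\omega$ refers to the initial density $\omega$. Dividing the second inequality by $|\theta|^2$ and letting $\theta\to0$ shows that

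$$\mathbb E_\omega\tilde A_s^2\le C_L\sigma^2.\tag{24}$$

**Step 3: good scales.** Write $\ell_kw=P_{r_k}w(g)$. By (9), $|\ell_kw|\le C_0\|w\|_{[r_k]}$ for some $C_0\ge1$. Put $\epsilon_0=1/(16C_0)$. Call $k$ *good* if

$$\|J_kw\|_{[r_{k+1}]}\le\epsilon_0\|w\|_{[r_k]}\qquad\text{for all bounded }w.$$

Fix $L=L(\kappa)$ so large that the factor in (16) is at most $1/4$, and that $L^{-2}\|J_kw\|_{[r]}^2\le\frac12\epsilon_0^2\|w\|_{[r]}^2$ for all admissible $\theta$. The latter is possible by (14). There are two sufficient conditions for $k$ to be good.

The first is that $\kappa=1$ and $|\theta|\le c/N$. Indeed, by (12) and (14), $J_k$ is a bounded analytic operator valued function on $|\theta|\le1/(2N)$. It vanishes at $0$, so Schwarz's lemma applies.

The second is that $\theta$ is real and $|\theta|\sigma_k\le c_\kappa$. To see this, put $\theta_1=(1+1/\kappa)\theta$. For any $\epsilon>0$ and all real $\xi$, one has $|e^\xi-1|\le\epsilon e^{(1+1/\kappa)\xi}+C_\epsilon|\xi|$. Consequently

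$$|J_kw(y)|\le\epsilon\,Q_s^{\theta_1F}|w|(y)+C_\epsilon|\theta|\big(\mathbb E_y\tilde A_s^2\big)^{1/2}\big(P_s|w|^2(y)\big)^{1/2}.$$

Square this and integrate against the mixture $\pi'$ of (12). Use (14) for the first term. For the second, use (11), and then (24) with $\omega=\pi_r$. The result is

$$\int|J_kw|^2\pi'\le\big(C\epsilon^2+C_\epsilon\theta^2\sigma_k^2\big)\|w\|_{[r]}^2 .$$

Choose $\epsilon$, and then $c_\kappa$, so that the bracket is at most $\epsilon_0^2/2$. By (12), $k$ is good.

**Step 4: a run of good scales.** Let $P^{(k)}=P_{r_k-r_{k+1}}$ and $Q^{(k)}=P^{(k)}+J_k$. Put $\alpha_k=\mathbb E_g(\tilde A_{r_k}-\tilde A_{r_{k+1}})$. Suppose that $j,\dots,n-1$ are good. Take a bounded $w_j$ with $\ell_jw_j=0$ and $\|w_j\|_{[r_j]}\le1$. Define recursively

$$\eta_k=\ell_{k+1}J_k(1+w_k),\qquad w_{k+1}=\frac{P^{(k)}w_k+J_k(1+w_k)-\eta_k}{1+\eta_k}.$$

Since $\ell_{k+1}P^{(k)}=\ell_k$, this gives $\ell_{k+1}w_{k+1}=0$ and

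$$Q^{(k)}(1+w_k)=(1+\eta_k)(1+w_{k+1}).$$

Write $d_k=\|w_k\|_{[r_k]}$. If $d_k\le1$, then $|\eta_k|\le1/8$ and $d_{k+1}\le\frac87(\frac14+\frac18+\frac18)<1$. So the recursion is well defined. Moreover, (12), (22) and (23) give

$$|\eta_k|\le C|\theta|\sigma_k,\qquad d_{k+1}\le\tfrac12d_k+C|\theta|\sigma_k,\qquad|\eta_k-\theta\alpha_k|\le C|\theta|^2\sigma_k^2+C|\theta|\sigma_kd_k .$$

The middle inequality implies $\sum d_k^2\le C(d_j^2+|\theta|^2\sum\sigma_k^2)$. Therefore

$$\sum_{k=j}^{n-1}\big|\log(1+\eta_k)-\theta\alpha_k\big|\le C\Big(d_j^2+|\theta|^2\sum_{k=j}^{n-1}\sigma_k^2\Big).\tag{25}$$

**Step 5: conclusion.** For complex $|\theta|\le c/N$, every scale is good. Starting from $w_0=0$,

$$\mathbb E_ge^{\theta(\tilde A_t-\tilde A_{r_n})}=\ell_nQ^{(n-1)}\cdots Q^{(0)}1=\prod_{k<n}(1+\eta_k).$$

By (20), (25) and Vitali's theorem, $\psi(\theta)=\sum_k(\log(1+\eta_k)-\theta\alpha_k)$ is analytic and bounded by $C|\theta|^2(V+N^2)$. Letting $n\to\infty$ shows that $e^{\psi(\theta)}=\mathbb E_ge^{\theta(\tilde A_t-\mathbb E_g\tilde A_t)}$. On the disc of half the radius, Cauchy's estimates give

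$$\big|\psi(\theta)-\tfrac12\theta^2\operatorname{Var}_g\tilde A_t\big|\le C|\theta|^3N(V+N^2).$$

Since $|A_t-\tilde A_t|\le CN$, the two variances differ by at most $CN(\sqrt V+N)$. Thus the left hand side of (17) is at most $C|\theta|N(1+\theta^2V)$. Decreasing $c$ proves (17).

Now let $\theta$ be real and $\kappa$-admissible. Any bounded $w$ with $\|w\|_{[r_j]}\le1$ is a linear combination, with bounded coefficients, of $1$ and a function $1+w_j$ as in Step 4. By (25), the product of the $Q^{(k)}$ over a run of good scales has operator norm at most

$$C\exp\sum\big(\theta\alpha_k+C\theta^2\sigma_k^2\big),$$

the sum being over that run. The same bound holds for a single scale which is not good. Indeed, its operator has norm at most $C$ by (12) and (14), and $|\alpha_k|\le C\sigma_k$ by (24).

By Step 3, at most $C\theta^2\Sigma$ scales are not good. Multiplying the bounds gives

$$\ell_nQ^{(n-1)}\cdots Q^{(0)}w\le C\exp\Big(\theta\sum_{k<n}\alpha_k+C\theta^2\Sigma\Big)\|w\|_{[t]} .$$

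Let $n\to\infty$. Then (18) follows from (20) and $|\theta(A_t-\tilde A_t)|\le C$. ∎

Combining (18) with (15), every real $\kappa$-admissible $\theta$ satisfies

$$\sup_g\mathbb E_ge^{\theta A_u}\le C_\kappa(u/t)^m\exp\big(u\Lambda(\theta f)+|\theta|b+C_\kappa\theta^2V\big)\qquad(u\ge t).\tag{26}$$

## 4. Moments and large deviations at finite time

In this section $t=T/x$. Write $\mathsf M_x(Z)=\sup_g(\mathbb E_g|Z|^x)^{1/x}$. Exponential bounds are converted into moments by

$$|Z|^x\le\big(x/(e\theta)\big)^xe^{\theta|Z|}\qquad(\theta>0).\tag{27}$$

### 4.1. The order of magnitude of the error

**Proposition 4.** *For every bounded Borel $f$, $T>0$ and $x\ge2$, estimate (3) holds. Moreover, there is $x_0$, depending only on $(G,\mathcal D)$, such that for $x\ge x_0$*

$$\sup_g\mathbb P_g\big(|\hat f_T-\bar f|>C(\mathsf R+\mathsf S)\big)\le e^{-x}\le\sup_g\mathbb P_g\big(|\hat f_T-\bar f|\ge c(\mathsf R+\mathsf S)\big).\tag{28}$$

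*Proof.* Put $M=\mathsf M_x(A_T)$. Estimate (3) says that $M$ is comparable to $xN+b+\sqrt{xV}$.

By (6), $\Lambda(\pm f/N)\le1/t$. So (15) and (27) give $\mathsf M_x(A_T-A_t)\le CxN$. Next, use (17) with $\theta=\pm\min(\sqrt{x/V},c/N)$. This gives $\mathsf M_x(A_t)\le b+C(\sqrt{xV}+xN)$, and proves the upper bound.

For the lower bound, consider first the bias. By the spectral gap, $\int_0^\infty P_uf\,du=\sum_{k\ge0}P_{kT}h_T$. Hence, for $0\le s\le T$,

$$h_s-\frac sTh_T=\sum_{k\ge0}\Big[\Big(1-\frac sT\Big)P_{kT}+\frac sTP_{(k+1)T}-P_{kT+s}\Big]h_T .$$

By (8), the operator $\partial_u^2P_u=(\mathcal DP_{u/2})^2$ has norm at most $C/u^2$ on $L^\infty$. Each bracket is an error of linear interpolation. Its norm is thus at most $C/k^2$ for $k\ge1$, and at most $2$ for $k=0$. Therefore $\sup_{s\le T}\|h_s\|_\infty\le C\|h_T\|_\infty\le CM$. In particular, $b\le CM$.

Now $A_s=\mathbb E_g[A_T\mid\mathcal F_s]-h_{T-s}(W_s)$. By Doob's inequality, $A^*=\sup_{s\le T}|A_s|$ satisfies

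$$0<H:=e\,\mathsf M_x(A^*)\le CM.$$

Markov's inequality gives $\mathbb P_g(A^*\ge H)\le e^{-x}$ for every $g$. By continuity of $A$ and the strong Markov property, $\mathbb P_g(A^*\ge nH)\le e^{-nx}$ for all integers $n\ge0$. Summing over $n$,

$$\mathbb E_ge^{\theta_0A^*}\le e^x,\qquad\theta_0=x/(2H).\tag{29}$$

From (7) it follows that $\Lambda(\pm\theta_0f)\le1/t$. So $\theta_0R(1/t)\le2/t$, that is, $xN\le4H$.

This allows (17) to be used at $\pm\theta$, where $\theta$ is a small constant multiple of $\theta_0$. Adding the two inequalities and using (29),

$$\theta^2\operatorname{Var}_gA_t\le2x+\tfrac12(1+\theta^2V).$$

Taking the supremum over $g$ gives $\theta^2V\le4x+1$. Thus $\sqrt{xV}\le CH$, and (3) is proved.

The first inequality in (28) is Markov's. For the second, (27) and (29) show that $\mathsf M_{2x}(A_T)\le C\mathsf M_x(A_T)$ for every $x\ge2$. Apply the Paley–Zygmund inequality to $|A_T|^{x'}$, at a point where the $L^{x'}$ norm of $A_T$ is at least half its supremum. For some $C_1\ge1$, this gives

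$$\sup_g\mathbb P_g\big(|A_T|\ge\mathsf M_{x'}(A_T)/4\big)\ge e^{-C_1x'}\qquad(x'\ge2).$$

Take $x'=x/C_1$. The doubling inequality gives $\mathsf M_{x'}(A_T)\ge cM$, which completes the proof. ∎

### 4.2. Uniform large deviations

The next two propositions show that the large deviations prediction $\mathsf R$ is accurate to first order whenever $\mathsf S$ is small compared with $\mathsf R$ and $T\ge1$. The function may vary freely with $T$ and $x$.

**Proposition 5.** *Let $0<\delta<1$. For every bounded Borel $f$, $T>0$, $x\ge2$ and $g\in G$,*

$$\mathbb P_g\big(|\hat f_T-\bar f|>(1+\delta)\mathsf R+C_\delta\mathsf S\big)\le e^{-x}.$$

*Proof.* If $V>xN^2$, then $\mathsf R\le\mathsf S$, and the claim follows from (3) and Markov's inequality. So assume $V\le xN^2$.

With $\gamma$ as in (5), put $\theta=1/(\gamma+\delta N)$. By (5),

$$\Lambda(\vartheta f)\le\vartheta(N-\gamma)/t\qquad\text{for }\vartheta\ge0,\ \vartheta\gamma\le1.\tag{30}$$

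Since $(1+\delta)\theta\gamma\le1$, the number $\theta$ is $(2/\delta)$-admissible. Apply Chernoff's bound to (26) with $u=T$. Outside an event of probability $e^{-x}/2$,

$$A_T\le x(N-\gamma)+(\gamma+\delta N)(x+m\log x+C_\delta)+b+C_\delta V/N .$$

Here $V/N\le\sqrt{xV}$ and $2m\log x\le\delta x+C_\delta$. So the right hand side is at most

$$(1+2\delta)xN+C_\delta\big(N+b+\sqrt{xV}\big).$$

The lower bound in (3), at time $t$ and level $2$, gives $N\le tR(2/t)\le C(b+\sqrt V)$. It remains to repeat the argument for $-f$ and to rename $\delta$. ∎

**Proposition 6.** *Let $0<\delta<1$. For every bounded Borel $f$, $T\ge1$ and $x\ge2$,*

$$\sup_g\mathbb P_g\big(|\hat f_T-\bar f|\ge(1-\delta)\mathsf R-C_\delta\mathsf S\big)\ge e^{-(1+\delta)x}.$$

*Proof.* It is enough to prove the statement with $5\delta$ in place of $\delta$, where $\delta<1/5$. If no constant works, there is a sequence of triples $(f,T,x)$ with $T\ge1$, $\mathsf S/\mathsf R\to0$ and

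$$\sup_g\mathbb P_g\big(|\hat f_T|\ge(1-5\delta)\mathsf R\big)<e^{-(1+5\delta)x}.\tag{31}$$

Limits below are along this sequence, or a subsequence. Since $N\le C(b+\sqrt V)$, necessarily $x\to\infty$.

**Step 1: normalisation.** A change of the unit of time leaves the constants in (H1) and (H2) unchanged. Using such a change, and multiplying $f$ by a real constant, assume

$$t=1,\qquad T=x,\qquad N=R_+(1)=1.$$

Then $b=o(x)$ and $V=o(x)$. The original assumption $T\ge1$ implies that, for fixed $\epsilon>0$,

$$c_\epsilon\le p_u\le C_\epsilon\qquad(u\ge\epsilon x).\tag{32}$$

Write $\Lambda(\theta)$ for $\Lambda(\theta f)$, and assume $\gamma\to\gamma_0\in[0,1]$, with the convention $1/0=\infty$. Since $R_+(1)=1$, one has $\Lambda(\theta)\ge\theta-1$ for $\theta\ge0$. Together with (30) and convexity, this shows that $\Lambda(\theta)-\theta$ is nonincreasing on $[0,1/\gamma)$.

Each fixed $\theta\in[-1/2,1/\gamma_0)$ is eventually $\kappa$-admissible for a fixed $\kappa$. So (26) gives

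$$\sup_g\mathbb E_ge^{\theta A_u}\le e^{u\Lambda(\theta)+o(x)}\qquad(1\le u\le x).\tag{33}$$

Take $\theta=\pm1/2$. For each fixed $\epsilon\in(0,1)$, it follows that

$$\sup_g\sup_{0\le u\le\epsilon x}\mathbb P_g(|A_u|>8\epsilon x)\to0.\tag{34}$$

For $u<1$, this uses $A_u=A_{u+1}-(A_{u+1}-A_u)$ and the Markov property.

From now on, let $\theta=1/\delta$ if $\gamma_0<\delta$, and $\theta=1/\gamma_0-\delta^2$ otherwise. Let $\epsilon>0$ be small in terms of $\delta$.

**Step 2: a deviation available from every point.** By (12) and (32), $\pi_1\le Cx^m$. Hence (7) and (18) give $e^{(u+1)\Lambda(\theta)}\le e^{o(x)}\|Q_u^{\theta f}1\|_2$. By symmetry, $\|Q_u^{\theta f}1\|_2^2=\mathbb E_\mu e^{\theta A_{2u}}$. So, with $u_0=\epsilon x$,

$$\mathbb E_\mu e^{\theta A_{u_0}}\ge e^{u_0\Lambda(\theta)-o(x)}.$$

The event $A_{u_0}<-u_0$ contributes at most $e^{-\theta u_0}$ to this expectation. Fix $\vartheta\in(\theta,1/\gamma_0)$. By the spectral theorem, the event $A_{u_0}>(1+\epsilon)u_0$ contributes at most

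$$e^{u_0\Lambda(\vartheta)-(\vartheta-\theta)(1+\epsilon)u_0}\le e^{u_0\Lambda(\theta)-(\vartheta-\theta)\epsilon u_0}.$$

Both contributions are negligible. Divide the remaining range into $O(x)$ intervals of length at most one, and use $\Lambda(\theta)\ge\theta-1$. This produces $\alpha\in[-1,1+\epsilon]$ with

$$\mathbb P_\mu(A_{u_0}\ge\alpha u_0)\ge e^{-ju_0-o(x)},\qquad j=1-\theta(1-\alpha).\tag{35}$$

In particular, $j\ge-o(1)$.

Put $u_1=\epsilon^2x$ and start from any point. Consider the event that the increment of $A$ over either half of $[0,2u_1]$ exceeds $8u_1$ in modulus. On this event, $W_{2u_1}$ has subdensity at most $C_\epsilon\sup_y\mathbb P_y(|A_{u_1}|>8u_1)$. This follows from (32), using reversibility for the second half. By (32) and (34), the law of $W_{2u_1}$ on $\{|A_{2u_1}|\le16u_1\}$ therefore eventually dominates $c_\epsilon\mu$.

Follow such a stretch by one as in (35), and repeat as often as fits into $[0,u]$. There are at most $1/\epsilon$ repetitions, and (34) handles the remainder. Thus, eventually,

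$$\inf_y\mathbb P_y(A_u\ge\alpha u-C\epsilon x)\ge e^{-ju-C_\delta\epsilon x}\qquad(0\le u\le x).\tag{36}$$

If $\alpha\ge1-2\delta$ infinitely often, then (36) with $u=x$ contradicts (31), because $j\le1+\epsilon/\delta$. This covers the case $\gamma_0<\delta$, where $j\ge-o(1)$ forces $\alpha\ge1-\delta-o(1)$.

**Step 3: a larger initial deviation.** It remains to treat $\gamma_0\ge\delta$ and $\alpha<1-2\delta$. Put $\theta'=1/\gamma_0+\delta$, and start at a maximum $g$ of the principal eigenfunction of $\mathcal D+\theta'f$. Let

$$\tau=\inf\{u\le x:\ A_u+\alpha(x-u)=(1-2\delta)x\},\qquad\inf\emptyset=\infty.$$

Optional stopping of the eigenfunction martingale, with $\Lambda(\theta')\ge\theta'-1$, gives

$$1\le\mathbb E_g\exp\big(\theta'A_{\tau\wedge x}-(\theta'-1)(\tau\wedge x)\big).$$

On $\{\tau=\infty\}$ one has $A_x<(1-2\delta)x$. By (30) and (33), this event contributes at most

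$$\exp\big(x[1-\theta\gamma-2\delta(\theta'-\theta)]+o(x)\big)\le e^{-\delta^2x+o(x)}.$$

On $\{\tau\le x\}$ one has $A_\tau\le2x$. The definitions of $\tau$ and $j$ give

$$\theta'A_\tau-(\theta'-1)\tau+j(x-\tau)=x+(\theta'-\theta)(A_\tau-\tau)-2\delta\theta x\le(1+4\delta)x .$$

Hence, eventually, $\mathbb E_g[e^{-j(x-\tau)};\tau\le x]\ge\frac12e^{-(1+4\delta)x}$. The strong Markov property and (36) now yield

$$\mathbb P_g\big(A_x\ge(1-2\delta-C\epsilon)x\big)\ge\tfrac12e^{-(1+4\delta+C_\delta\epsilon)x}.$$

For small $\epsilon$, this contradicts (31). ∎

### 4.3. The optimal Gaussian constant

Define

$$K_*=\sup_{u>0}\frac{R(u)^2}{2u},$$

which is finite by the Poincaré inequality. For initial laws with an $L^2$ density, its role follows from [4, 6]. Proposition 7 shows that a deterministic start costs only an additive constant, independent of $f$. The comparison (38) is a probabilistic counterpart of the Euclidean BMO criterion in [15].

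**Proposition 7.** *For every bounded Borel $f$, $T>0$, $x\ge0$ and $g\in G$,*

$$\mathbb P_g\Big(|\hat f_T-\bar f|>(\sqrt{2x}+C)\sqrt{K_*/T}\Big)\le e^{-x}.\tag{37}$$

*For each $f$, no smaller number can replace $K_*$, even if $C$ is allowed to depend on $f$. Furthermore,*

$$cK_*\le\sup_{g,T}\,T\,\mathbb E_g|\hat f_T-\bar f|^2\le CK_*.\tag{38}$$

*If $f$ is smooth, then $K_*\le K$, where $K$ is the constant in (1).*

*Proof.* From $R(u)\le\sqrt{2K_*u}$ it follows that $\Lambda(\theta f)\le\theta^2K_*/2$. By (15) and (27), $\mathsf M_x(A_{2s}-A_s)\le C\sqrt{xK_*s}$ for $x\ge2$. Summing over dyadic intervals,

$$\mathsf M_x(A_s)\le C\sqrt{xK_*s}\qquad(s>0).$$

With $x=2$, this is the upper bound in (38). The lower bound follows from (3) with $x=2$.

Now let $x\ge2$ and $t=T/x$. The last display shows that $|A_t|\le C\sqrt{K_*T}$ outside an event of probability $e^{-x}/2$. By (15) and Chernoff's bound, outside another such event,

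$$|A_T-A_t|\le\sqrt{2K_*T(x+m\log x+C)}\le(\sqrt{2x}+C)\sqrt{K_*T}.$$

This proves (37) for $x\ge2$. Increasing $C$ covers $x<2$.

Suppose (37) holds with $K'$ in place of $K_*$. Integrating the tail gives $\sup_g\mathbb E_ge^{\theta A_T}\le e^{\theta^2K'T/2+o(T)}$. By (7), $\Lambda(\theta f)\le\theta^2K'/2$ for all real $\theta$. Thus $\theta R(u)\le u+\theta^2K'/2$ for $\theta>0$, and optimising gives $K_*\le K'$.

Finally, for smooth $f$ and $\|\phi\|_2=1$,

$$\Big|\int f\phi^2\Big|=\Big|\int\phi\,\nabla h\cdot\nabla\phi\Big|\le\sqrt{2K\mathcal E(\phi)}.$$

Hence $K_*\le K$. ∎

## 5. Extension to compact Riemannian manifolds

Let the state space now be a compact connected Riemannian manifold without boundary, with normalised volume $\mu$, and let $\mathcal D=\frac12\Delta$. Up to a factor two in time, this includes the setting of [1, Proposition 9].

**Proposition 8.** *Propositions 4–7 hold in this setting, with constants depending only on the manifold. If the Ricci curvature is nonnegative, the constants in Propositions 4, 5 and 7 depend only on the dimension, and on $\delta$ where it occurs.*

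*Proof.* The group structure was not used above. The proofs rely on symmetry and smoothness of the heat kernel, the existence of a spectral gap, Itô's formula, and (H1) and (H2). The first three are standard for $\frac12\Delta$. Conditions (H1) and (H2) follow from volume comparison and the Li–Yau estimates [17, 22] for $s\le1$, and from the spectral gap for $s\ge1$.

Under nonnegative Ricci curvature, the same results give (H1) and (H2) for all $s>0$, with constants depending only on the dimension. These are the only constants which enter Propositions 4, 5 and 7. ∎

The second assertion applies, in particular, to every bi-invariant metric on a compact connected Lie group.

## 6. Discussion

Each of the three terms in (3) is necessary. For a fixed $f$ and $T=x\to\infty$, the term $\mathsf R=R(1)$ is constant while $\mathsf S\to0$. For the other two terms, take $G=\mathbb R^3/\mathbb Z^3$, $\mathcal D=\frac12\Delta$ and $T=x$. Let $\chi$ be a smooth cutoff equal to one near the origin, and put $\lambda_n(y)=\log(|y|^2+4^{-n})$. Consider

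$$f=-\mathcal D\varphi,\qquad\varphi=\chi\lambda_n\quad\text{or}\quad\varphi=\chi\sin\lambda_n .$$

In both cases $|f|\le C|y|^{-2}$, so Hardy's inequality gives $R(1)\le C$. By Itô's formula, $A_1=\varphi(g)-\varphi(W_1)+M_1$, with $M$ a martingale and $\varphi(W_1)$ bounded in $L^2$. The kernel $\int_0^1p_s\,ds$ is comparable to $1/\rho$. Integrating $|\nabla\varphi|^2$ against it shows that $\sup_g\mathbb E_gM_1^2$ is of order $n$.

So $v(1)$ is of order $n$ in both cases, while $\beta(1)$ is of order $n$ in the first and bounded in the second. For fixed $x$ and large $n$, the error in (3) is then of order $n/x$ in the first case and $\sqrt{n/x}$ in the second. The large deviations term alone would predict a bounded error. On the other hand, $K$ is of order $4^n$, so (1) only guarantees an error of order $2^n$.

Even among Gaussian bounds, the gain is more than a numerical factor. The leading exponent in (37) is $\epsilon^2T/2K_*$, which is at least four times that of (1), and the ratio $K/K_*$ is unbounded. Indeed, on the two dimensional torus take $f=\partial_1\varphi$, with $\varphi$ smooth and $|\varphi|\le1$. Integration by parts gives $K_*\le4$. But $\nabla h=2\nabla\Delta^{-1}\partial_1\varphi$, and second order Riesz transforms are unbounded on $L^\infty$.

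Three limitations remain. The constants have not been evaluated numerically, and their growth with the dimension has not been studied. The lower bounds concern the worst starting point, so a particular point may do better. Finally, the results concern the exact process. It would be of interest to obtain them for the exponential scheme of [1], uniformly in the step size.

## References

[1] SAID, S. AND MANTON, J. H. Brownian processes for Monte Carlo integration on compact Lie groups. The University of Melbourne.

[2] DONSKER, M. D. AND VARADHAN, S. R. S. (1975). Asymptotic evaluation of certain Markov process expectations for large time, I. *Comm. Pure Appl. Math.* **28**, 1–47.

[3] BAXTER, J. R. AND BROSAMLER, G. A. (1976). Energy and the law of the iterated logarithm. *Math. Scand.* **38**, 115–136.

[4] WU, L. (2000). A deviation inequality for non-reversible Markov processes. *Ann. Inst. H. Poincaré Probab. Statist.* **36**, 435–445.

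[5] LEZAUD, P. (2001). Chernoff and Berry–Esséen inequalities for Markov processes. *ESAIM Probab. Stat.* **5**, 183–201.

[6] GUILLIN, A., LÉONARD, C., WU, L. AND YAO, N. (2009). Transportation-information inequalities for Markov processes. *Probab. Theory Related Fields* **144**, 669–695.

[7] GAO, F., GUILLIN, A. AND WU, L. (2014). Bernstein-type concentration inequalities for symmetric Markov processes. *Theory Probab. Appl.* **58**, 358–382.

[8] WANG, F.-Y., WU, B. AND ZHU, J.-X. (2024). Sharp $L^q$-convergence rate in $p$-Wasserstein distance for empirical measures of diffusion processes. arXiv:2408.09116.

[9] ZHU, J.-X. (2026). Bernstein-type inequalities for Markov processes via resolvent estimates. arXiv:2611.21444.

[10] CHOI, M. C. H. AND LI, E. (2019). A Hoeffding's inequality for uniformly ergodic diffusion process. arXiv:1903.10125.

[11] PEPIN, B. (2018). Concentration inequalities for additive functionals: a martingale approach. arXiv:1810.10945.

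[12] KONTOYIANNIS, I. AND MEYN, S. P. (2003). Spectral theory and limit theorems for geometrically ergodic Markov processes. *Ann. Appl. Prob.* **13**, 304–362.

[13] LATAŁA, R. (1997). Estimation of moments of sums of independent real random variables. *Ann. Prob.* **25**, 1502–1513.

[14] FRAZIER, M., NAZAROV, F. AND VERBITSKY, I. E. (2014). Global estimates for kernels of Neumann series and Green's functions. *J. London Math. Soc.* **90**, 903–918.

[15] MAZ'YA, V. G. AND VERBITSKY, I. E. (2005). Infinitesimal form boundedness and Trudinger's subordination for the Schrödinger operator. *Invent. Math.* **162**, 81–136.

[16] SIMON, B. (1980). Brownian motion, $L^p$ properties of Schrödinger operators and the localization of binding. *J. Funct. Anal.* **35**, 215–229.

[17] DAVIES, E. B. (1989). *Heat kernels and spectral theory*, Cambridge University Press.

[18] NAGAEV, S. V. (1957). Some limit theorems for stationary Markov chains. *Theory Probab. Appl.* **2**, 378–406.

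[19] KHASMINSKII, R. Z. (1959). On positive solutions of the equation $\mathfrak Au+Vu=0$. *Theory Probab. Appl.* **4**, 309–318.

[20] JERISON, D. AND SÁNCHEZ-CALLE, A. (1986). Estimates for the heat kernel for a sum of squares of vector fields. *Indiana Univ. Math. J.* **35**, 835–854.

[21] VAROPOULOS, N. TH., SALOFF-COSTE, L. AND COULHON, T. (1992). *Analysis and geometry on groups*, Cambridge University Press.

[22] LI, P. AND YAU, S.-T. (1986). On the parabolic kernel of the Schrödinger operator. *Acta Math.* **156**, 153–201.
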